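# HOW MANY INTER-CLIENT EDGES REVEAL A DATASET? LIMITS OF PRIVACY IN EXACT DISTRIBUTED LABEL PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Güler, Avestimehr and Ortega protect data in distributed semi-supervised learning by limiting the number of inter-client edges at each point. We show that their guarantee does not extend to the messages exchanged during label propagation, even with at most one such edge per point. We consider two clients with $M$ points each in dimension $F\ge2$. We assume that messages are exact, that at least $4M$ rounds are run, that both local graphs contain a spanning chain of large cliques, and that some class has a few labels at the curious client and none at the other. For almost all real data, $F$ edges in total then determine all pairwise distances in the other client's dataset, however large $M$ is, and $\binom{F+1}{2}+1$ edges determine the dataset itself. The second number is optimal to within one edge, and so is the first when the other client has no labels. For most datasets over a sufficiently large integer alphabet whose differences generate $\mathbb Z^F$, one edge determines all distances and $F+1$ edges determine the dataset.

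**Index Terms:** semi-supervised learning, privacy, network identifiability, rigidity

## 1. INTRODUCTION

Graph-based semi-supervised learning spreads a few labels along a similarity graph [2]. In the distributed protocol of Güler, Avestimehr and Ortega [1], each client builds a mutual $K$-nearest neighbor ($K$-NN) graph with Gaussian weights, and a few edges with revealed weights join the clients. Privacy is measured by the set of candidates consistent with what is revealed. If a point has at most $\lambda$ neighbors at another client and passes a degeneracy check, its real candidates form a sphere of dimension at least $F-\lambda$. For integer features and $\lambda=1$, [1] gives a lower bound on the number of candidates.

These bounds account for the revealed weights only. The label estimates sent during training also depend on the private data. This possible leak is noted in [1], with secure computation as an optional remedy (see also [3]), but it is not quantified. It is natural to hope that a few edges expose only a small part of a large dataset.

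Existing results do not settle this question. Attacks on gossip protocols [4] recover node values when the mixing matrix is known, whereas here the matrix is the secret. Its weights can be identified if the graph is known and the observed nodes form a zero forcing set [5, 6]. An unknown graph can be identified within the class satisfying the Two-Points Condition [7]. These theorems hold for all weights, but they can require many observed nodes. A zero forcing set is at least as large as the minimum degree, and on the complete graph both conditions require $M-1$ nodes. Rigidity theory recovers a generic configuration and its unknown graph from a list of edge lengths [8], but the adversary here is not given that list.

In this paper, we show that the number of edges needed depends only on the dimension. Let $\lambda=1$, and let $b$ be the total number of inter-client edges. Under Assumption A of Section 2, we prove the following for a client that follows the protocol and does not know the other client's graph.

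- For almost all real data, $b\ge F$ reveals all pairwise distances, and $b>\binom{F+1}2$ reveals the dataset. The edges may be placed anywhere (Theorem 1).
- For most data over a large integer alphabet whose differences generate $\mathbb Z^F$, the corresponding conditions are $b\ge1$ and $b>F$ (Theorem 2).
- For almost all real data, $b<\binom{F+1}2$ leaves infinitely many candidates. If the other client has no labels, the distances are undetermined for $b\le F-2$, and also for $b=F-1$ unless the endpoints are pairwise adjacent (Theorem 3).

The messages are rational functions of the weights, while the geometry imposes algebraic relations on the logarithms of the weights. We compare these two structures through Ax's theorem [10], following its standard use for unlikely intersections [11]. The main work is to verify the required dimension inequality, by constructing a subgraph that is both rigid and locally identifiable from $F$ nodes. The construction extends the zero forcing argument of [5, 6] by one extra edge per node. The last step, from distances to locations, is the known count for a rigid body held by bars [9].

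Our results are information-theoretic. We give no efficient attack and no bound on the precision needed. The experiment in [1], with $K=10$, $F=784$ and 20 rounds, lies outside our assumptions.

**Notation.** We write $[M]=\{1,\dots,M\}$, $[S,Z]=SZ-ZS$, and $\Delta_k=kM-\binom{k+1}2$. Thus $\Delta_F$ is the dimension of the space of datasets modulo isometries. The vector $e_i$ is a standard unit vector, $\circ$ is the entrywise product, and td is transcendence degree over $\mathbb R$. Points are in *general position* if every $F+1$ of them are affinely independent. *Generic* means outside a proper algebraic set.

## 2. THE LEARNING FRAMEWORK AND THE ADVERSARY'S VIEW

Client 1 owns $a=(a_1,\dots,a_M)$ and client 2 owns $x=(x_1,\dots,x_M)$, with all points in $\mathbb R^F$, $F\ge2$.

**Graph Construction.** Each client builds its mutual $K$-NN graph. That of client 2 is $G=([M],E)$. An edge of squared length $\ell$ has weight $\theta^{\ell}$, where $\theta=e^{-1/\varepsilon}$. Since $\lambda=1$, we can number the points so that the inter-client edges are $a_ix_i$ for $i\in B=[b]$, where $b\ge1$. We call the nodes $i\in B$ of $G$ *ports*. Let $c_i$ be the weight of $a_ix_i$, and put $c_v=0$ for $v>b$.

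Let $w\in\mathbb R^E$ be the weights of $G$ and $W$ its weight matrix. Define
$$D=\operatorname{diag}(W\mathbf 1+c),\qquad S=D^{-1/2}WD^{-1/2}.$$
Hats denote the corresponding matrices of the joint graph on $2M$ nodes, and $\hat P=\hat D^{-1}\hat W$. All weighted degrees are assumed positive, so that the protocol is defined.

**Label Propagation.** Let $Y$ be the $2M\times L$ zero-one label matrix, and let $0<\alpha<1$. The protocol computes
$$A^{(0)}=Y,\qquad A^{(t+1)}=\alpha\hat PA^{(t)}+(1-\alpha)Y. \tag{1}$$
In round $t=0,\dots,T-1$, client 1 receives the row of $A^{(t)}$ at each port $i$, multiplied by $c_i$.

The *view* of client 1 consists of its own data, $c$, these messages, and $Y$, as [1] does not protect labels. A *candidate* is a dataset $x'$ of $M$ points which, with some graph $G'=([M],E')$, gives the same view. Our uniqueness results allow any $G'$. The inter-client edges may be selected by any rule, since each exceptional set below can be united over the finitely many graphs, numberings and labelings.

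**Definition 1.** A graph is *thick* if its nodes can be split into cells $C_1,\dots,C_m$, each of size at least $9F^2$, such that any two nodes in the same cell or in consecutive cells are adjacent.

**Assumption A.** Both local graphs are thick, and $T\ge4M$. Some class labels at least one but not all of $a_2,\dots,a_M$, and labels no point of client 2.

The label condition describes the case where client 2 most needs to collaborate. Complete graphs with $M\ge9F^2$ are thick, and so are $K$-NN graphs in the usual logarithmic regime.

**Proposition 1.** *Draw $M$ independent points from a density on $[0,1]^F$ that is bounded above and away from zero. There is a constant $C$, depending on $F$ and these bounds, such that for $K\ge C\log M$ the mutual $K$-NN graph is thick with probability tending to 1 as $M\to\infty$.*

*Proof.* Let $f_0$ be the lower bound on the density. Split the cube into $n^F$ equal cubes, with $n$ largest such that $f_0M/n^F\ge16\log M$. By the Chernoff and union bounds, with probability tending to 1 every cube holds between $8\log M$ and $O(\log M)$ points. Order the cubes so that consecutive ones share a face, and use them as cells. Two points in the same or consecutive cells are within distance $2\sqrt F/n$. A ball of this radius meets boundedly many cubes, so it holds at most $C\log M$ points. The two points are therefore mutual $K$-nearest neighbors. □

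We will use two properties of thick graphs.

**(T1)** After at most two nodes are deleted, any two remaining nodes are the ends of a Hamiltonian path. To see this, take disjoint paths from the first node to $C_1$ and from $C_m$ to the second, each using at most one node per cell. Connect them by visiting the other nodes cell by cell.

**(T2)** If $x$ is in general position and $x'$ has the same edge lengths on $G$, then $x'$ is congruent to $x$. Indeed, the two are congruent on each pair of consecutive cells, and these isometries agree because every cell affinely spans $\mathbb R^F$.

## 3. PRIVACY ANALYSIS

Our analysis is based on the *response* of client 2's graph,
$$\Phi_G(w)=\big[(D-zW)^{-1}\big]_{BB}=\sum_{t\ge0}z^t\,D_{BB}^{-1/2}\,[S^t]_{BB}\,D_{BB}^{-1/2}. \tag{2}$$
Its Taylor coefficients in $z$ are rational in $(w,c)$. Knowing it is equivalent to knowing $D_{BB}$ and all $[S^t]_{BB}$. We treat the Euclidean domain first and the integer domain afterwards, beginning with the form of Ax's theorem that we need.

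**Lemma 1** (Ax [10]). *Let $f_1,\dots,f_n$ be real analytic functions on a connected open set. Suppose that their $\mathbb Q$-span modulo constants has dimension $r$, and that their Jacobian has maximal rank $d$. Then $\operatorname{td}(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge r+d$.*

For any graph, the functions $\ell_{uv}=\|x_u-x_v\|^2$ are linearly independent modulo constants, since $\langle x_u,x_v\rangle$ occurs in only one of them. Being polynomials, they have transcendence degree equal to their Jacobian rank. Lemma 1 therefore shows that *the edge weights are algebraically independent functions of the data*.

**Lemma 2.** *Under Assumption A, there is a nonzero integer polynomial $f$ in the weights of the joint graph, depending only on that graph and the labels, such that whenever $f\ne0$, every candidate has the same response as $x$.*

*Proof.* Let $y$ be the column of $Y$ for the class in Assumption A. By (1), that column of $A^{(t)}$ equals $\alpha^t\hat P^ty+(1-\alpha)\sum_{r<t}\alpha^r\hat P^ry$. Hence the view determines $\hat P^ty$ at the ports and at client 1's nodes, for all $t<4M$.

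Put $Q=[y,\hat Py,\dots,\hat P^{2M-1}y]$. The entries of $Q^\top\hat DQ$ and $Q^\top\hat WQ$ have the form $y^\top\hat D\hat P^ty$ with $t<4M$. The view determines them, because $y$ is supported on client 1's nodes.

Suppose that $Q$ is invertible. Every candidate has the same matrix $Q^\top\hat DQ$, so its own $Q$ is invertible too. The identity
$$(\hat D-z\hat W)^{-1}=Q\big(Q^\top(\hat D-z\hat W)Q\big)^{-1}Q^\top$$
shows that the port block $\hat\Phi$ of the left side is the same for all candidates. Taking Schur complements gives
$$\hat\Phi^{-1}=\Phi_G^{-1}-z^2\operatorname{diag}(c_B)\,\Phi_1\operatorname{diag}(c_B),$$
where $\Phi_1$ is the response of client 1's own graph. So all candidates have the same response.

It remains to show that the rational function $\det Q$ is nonzero, for we can then take $f$ to be its numerator. Since $y$ is not constant on $a_2,\dots,a_M$, thickness gives pairwise adjacent nodes $p_1,p_2,p_3$ among them with $y(p_1)\ne y(p_2)=y(p_3)$. By (T1), the joint graph has a Hamiltonian path $p_1,p_2,\dots,p_{2M}$ that crosses at $a_1x_1$. Give $p_jp_{j+1}$ weight $\eta^j$, give all other edges weight zero, and let $\eta\to0$.

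Index the nodes along the path. In the limit, $(\hat Pv)_1=v_2$ and $(\hat Pv)_j=v_{j-1}$ for $j\ge2$. For $0\le j\le2M-3$, the first nonzero entry of $\hat P^j(\hat P^2-I)y$ is then at position $j+3$. On the first two positions, $y$ and $\hat Py$ are $(1,0)$ and $(0,1)$ in some order. Thus the limiting $Q$ is invertible. □

From here through Proposition 2, $G$ is thick and $c$ is fixed.

**Lemma 3.** *For generic positive $w$:*

*(i) If $\Phi_{G'}(w')=\Phi_G(w)$, then $S'$ is similar to $S$.*

*(ii) If $\dot\Phi_G=0$ for a variation $\dot w$, then $\dot S=[S,Z]$ for a skew-symmetric $Z$ with $Ze_i=0$ for all $i\in B$.*

*Proof.* Now put $Q=[e_1,Se_1,\dots,S^{M-1}e_1]$. Its invertibility is unaffected if $S$ is replaced by $D^{-1}W$, so it is an algebraic condition on $w$. It holds when $w$ is supported on a Hamiltonian path starting at node 1, and hence holds generically.

The response determines $Q^\top Q$, $Q^\top SQ$, and $Q^\top e_i$ for $i\in B$. It therefore determines $Q^{-1}SQ=(Q^\top Q)^{-1}Q^\top SQ$, which proves (i). For (ii), put $Z=-\dot QQ^{-1}$. Differentiating the same three quantities gives $Z+Z^\top=0$, then $\dot S=[S,Z]$, and then $Ze_i=0$. □

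The next lemma excludes all monomial changes of weights other than renumbering.

**Lemma 4.** *Let $R\in\mathbb Q^{E\times E'}$ have linearly independent rows, and let $\beta\in\mathbb R^E$. Suppose that $\Phi_G(w)=\Phi_{G'}(w')$ for all positive $w'$, where $\log w=R\log w'+\beta$. Then there is an isomorphism $\pi:G\to G'$ fixing every port such that $w_e=w'_{\pi e}$ identically.*

*In particular, if $\Phi_G(w\circ e^h)=\Phi_G(w)$ for all positive $w$, then $h=0$.*

*Proof.* The vector $w$ ranges over all positive vectors. Lemma 3(i) gives $\operatorname{tr}S^2=\operatorname{tr}S'^2$, that is,
$$\sum_{uv\in E}\frac{w_{uv}^2}{D_uD_v}=\sum_{uv\in E'}\frac{w_{uv}'^2}{D'_uD'_v}. \tag{3}$$
Write $w'_e=\zeta_e^N$, where $NR$ is integral. All weights are now monomials in the Laurent ring $\mathbb C[\zeta^{\pm1}]$, which has unique factorization. The terms of each $D_u$, including the constant $c_u$ at a port, have affinely independent exponent vectors. The same holds for each $D'_u$.

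A Laurent polynomial with at least three terms and affinely independent exponents is irreducible. Indeed, after dividing by one term and passing to a finer exponent lattice, it becomes a Fermat polynomial $1+\sum_{j=1}^k\gamma_jt_j^n$ with $k\ge2$. This is irreducible, and any factorization would have survived the passage. In particular, every $D_u$ is irreducible.

Write the left side of (3) as $\Sigma/\prod_vD_v$, and fix $u$. Choose nonzero real weights on the edges at $u$ with $D_u=0$, and make the other weights so large that $D_v>0$ for all $v\ne u$. Some complex $\zeta$ gives these weights, because the rows of $R$ are independent. At this point,
$$\Sigma=\sum_{v\sim u}w_{uv}^2\prod_{r\ne u,v}D_r>0.$$
So $D_u$ divides neither $\Sigma$ nor any other $D_v$. By (3), it divides some $D'_{\pi u}$.

Newton polytopes add under multiplication, so $D'_{\pi u}$ has at least three terms and is irreducible. Hence $D_u$ is a monomial times $D'_{\pi u}$, and $\pi$ is a permutation. It fixes each port $i$, because $D_i=D'_i$. Renumber $G'$ so that $\pi$ is the identity. The terms of $D_u$ and $D'_u$ now correspond one to one, with the same ratios.

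Take $uv\in E'$, and let $w'_{uv}\to\infty$ with the rest of $w'$ fixed. At every node $r\ne u,v$, the ratios between the terms of $D_r$ stay fixed. Since $G-\{u,v\}$ is connected, all edges of $G$ with an endpoint outside $\{u,v\}$ keep their weight ratios.

At $u$, the term corresponding to $w'_{uv}$ dominates all the others. It cannot be an edge leaving $\{u,v\}$, since $u$ has at least two of these. It cannot be $c_u$, since $D_u=D'_u\to\infty$ if $u$ is a port. Therefore $uv\in E$ and $w_{uv}/D_u=w'_{uv}/D'_u$.

Counting terms now gives $E=E'$. The ratio $D_u/D'_u$ is the same at both ends of every edge, and it equals 1 at a port. Hence $w=w'$. The last assertion is the case $G'=G$, $R=I$, $\beta=h$. □

Define the space of first-order changes of squared edge lengths,
$$\mathcal T_x=\big\{(\langle x_u-x_v,\dot x_u-\dot x_v\rangle)_{uv\in E}:\ \dot x\in\mathbb R^{M\times F}\big\}.$$
A symmetric matrix is *supported on* a graph if it vanishes on the diagonal and on all non-edges. We next give the main construction.

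**Lemma 5.** *Let $b\ge F$. There is a connected spanning subgraph $\Gamma$ of $G$ with the following properties, where $\rho$ denotes restriction to its edges.*

*(i) For generic symmetric $S$ supported on $\Gamma$, the only skew-symmetric $Z$ such that $Ze_1=\dots=Ze_F=0$ and $[S,Z]$ is supported on $\Gamma$ is $Z=0$.*

*(ii) For $x$ in general position, $\rho$ is injective on $\mathcal T_x$, and $\dim\mathcal T_x=\Delta_F$.*

*(iii) A vector that lies in $\rho\mathcal T_x$ for all generic $x$ is zero.*

*Proof.* Choose $F$ disjoint paths in $G$, the $i$th running from port $i$ to $C_1$ with at most one node per cell. Put their edges in $\Gamma$, and call their nodes *lead nodes*. List the other nodes cell by cell as $v_1,\dots,v_n$.

At step $j=1,\dots,n$, call the current last nodes of the $F$ paths the *tips*. Join $v_j$ to all tips, and append it to path $j\bmod F$. For $j>F$, the tips are $v_{j-F},\dots,v_{j-1}$. We also allow one *extra edge* at each step, from $v_j$ to a node whose distance along its path from that path's tip is odd. There are two kinds of extra edges.

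First, if $j\ge F+2$ and either $j\equiv F\pmod2$ or $j=n$, join $v_j$ to $v_{j-F-1}$. This node immediately precedes the tip $v_{j-1}$ on its path. The nodes $v_{j-F-1},\dots,v_j$ then form a clique of size $F+2$. These cliques cover all pairs $v_jv_k$ with $0<|j-k|\le F$.

Second, give each lead node $u$ its own block of $8F$ consecutive steps $j<n$ for which $v_j$ lies in the cell of $u$. This is possible because a cell has at most $F$ lead nodes and $8F^2\le9F^2-F-1$. The distance from $u$ to its tip grows by one every $F$ steps, so it is odd for $F$ consecutive residues of $j$ modulo $2F$. The block thus has at least $4\lfloor F/2\rfloor\ge F+1$ steps at which this distance is odd and $j\not\equiv F\pmod2$. Join $u$ to $v_j$ at $F+1$ of these steps.

By thickness, all these edges belong to $G$.

(i) The property says that a linear system has full column rank, so it suffices to find one suitable $S$, possibly with zeros on some edges. We use induction. Start with the $F$ ports and no edges, where the property is trivial. Add the other lead nodes along their paths, and then $v_1,\dots,v_n$.

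Let $\mathcal N$ be the set of earlier neighbors of the new node. It consists of tips and at most one other node $u$. If $u$ exists, let $p\in\mathcal N$ be the tip of its path. Otherwise, take any $p\in\mathcal N$. Write
$$S=\begin{pmatrix}S_0&\eta e_p\\ \eta e_p^\top&0\end{pmatrix},\qquad Z=\begin{pmatrix}Z_0&k\\-k^\top&0\end{pmatrix},$$
where $k$ vanishes at the $F$ ports. For $\eta\ne0$, the support condition says that:

- $[S_0,Z_0]-\eta(e_pk^\top+ke_p^\top)$ is supported on the earlier graph;
- $S_0k-\eta Z_0e_p$ vanishes outside $\mathcal N$;
- $k_p=0$.

It suffices to show that these three conditions have only the zero solution at $\eta=0$, since full rank persists for small $\eta$. For generic $S_0$, the first gives $Z_0=0$ by induction. The other two involve only $k$, and we may test their generic rank at a special $S_0$.

Take $S_0$ to be the adjacency matrix of the $F$ current paths, which cover all earlier nodes. On a path avoiding $u$, the equations force $k=0$ successively from the port to the tip. On the path through $u$, they force $k=0$ up to and including $u$. After $u$, the entries are $\gamma,0,-\gamma,0,\dots$ for some $\gamma$. Since $p$ is at odd distance from $u$, we have $k_p=\pm\gamma$. Hence $k=0$.

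(ii) Suppose that $\dot x$ preserves the edge lengths of $\Gamma$ to first order. The nodes $v_1,\dots,v_{F+1}$ form a simplex, so after subtracting an infinitesimal isometry, $\dot x$ vanishes on them. A node with $F$ stationary neighbors is stationary, by general position. This applies successively to all $v_j$, and then to the lead nodes. Thus the original $\dot x$ is an infinitesimal isometry, which gives both claims.

(iii) Let $h$ be such a vector. On one of the cliques of size $F+2$, let $\xi$ be the affine dependency of the points, so that $\sum\xi_u=0$ and $\sum\xi_ux_u=0$. Expanding the definition of $\mathcal T_x$ gives $\sum_{u<v}\xi_u\xi_vh_{uv}=0$. As $x$ varies, $\xi$ ranges over a dense subset of $\mathbf 1^\perp$. By continuity we may take $\xi=e_u-e_v$, so $h$ vanishes on the clique.

As in (ii), for each generic $x$ we can therefore represent $h$ by a motion that vanishes on all $v_j$. Consider a lead node $u$ and the $F+1$ nodes $v$ joined to it by extra edges. Then $h_{uv}=\langle x_u-x_v,\dot x_u\rangle$, so $(h_{uv})_v$ is orthogonal to the linear dependency of the vectors $x_u-x_v$. These dependencies are dense in $\mathbb R^{F+1}$ as $x$ varies. Hence these $h_{uv}$ vanish, so $\dot x_u=0$ and $h=0$. □

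For a subspace $H\subseteq\mathbb R^E$, let $\tau(H)$ be the dimension of $H\cap\mathcal T_x$ for generic $x$. Let $\kappa(H)$ be the dimension, for generic $w$, of the space of $h\in H$ such that $\dot w=w\circ h$ gives $\dot\Phi_G=0$. The first counts directions allowed by the geometry, and the second counts directions invisible at the ports.

**Lemma 6.** *If $b\ge F$ and $H\ne0$, then $\tau(H)+\kappa(H)<\dim H$.*

*Proof.* If $\kappa(H)=\dim H$, then $\Phi_G(w\circ e^h)=\Phi_G(w)$ for all $h\in H$ and all $w$, contradicting Lemma 4. This settles the case $\tau(H)=0$.

Suppose that $\tau(H)>0$. By Lemma 5(ii), $\dim\rho H\ge\tau(H)$. Equality would give $0\ne\rho H\subseteq\rho\mathcal T_x$ for all generic $x$, contradicting Lemma 5(iii). Hence $\dim\rho H>\tau(H)$, and it suffices to prove
$$\kappa(H)\le\dim H-\dim\rho H. \tag{4}$$

For $\dot w=w\circ h$, put $q_u=\dot D_u/(2D_u)=\sum_vw_{uv}h_{uv}/(2D_u)$. By Lemma 3(ii), for generic $w$, each $h$ counted by $\kappa(H)$ extends to a solution $(h,Z)$ of the linear system
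$$q_1=0,\qquad S_{uv}(h_{uv}-q_u-q_v)=[S,Z]_{uv}\quad\text{for all }u,v. \tag{5}$$
Here $h\in H$, the matrix $Z$ is skew-symmetric with $Ze_1=\dots=Ze_F=0$, and the left side is zero when $uv\notin E$. The coefficients of (5) are continuous in $(w,c)$, and are unchanged when $w$ and $c$ are scaled together.

Choose $S_*$ as in Lemma 5(i), positive on the edges of $\Gamma$ and scaled to have largest eigenvalue 1. Let $\delta$ be its positive eigenvector. The weights $w^*_{uv}=\delta_u(S_*)_{uv}\delta_v$, with $c=0$, give $S=S_*$.

At $(w^*,0)$, system (5) and Lemma 5(i) force $Z=0$. Then $h_{uv}=q_u+q_v$ on $\Gamma$, so each $q_u$ is a weighted average of its neighbors' values. As $\Gamma$ is connected and $q_1=0$, we obtain $q=0$ and $\rho h=0$.

The solution space at $(w^*,0)$ thus has dimension at most $\dim H-\dim\rho H$. The same bound holds at all nearby points $(w,\eta c)$. After rescaling, it holds on a nonempty open set of positive weights with the given $c$. This proves (4). □

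We can now solve the inverse problem for the response.

**Proposition 2.** *Let $G$ be thick, let $b\ge F$, and fix $c$. For almost every $x$, any $(x',G')$ with the same response has a weighted graph isomorphic to that of $(x,G)$, by a map fixing every port.*

*Proof.* Fix $G'$. The pairs $(x,x')$ that violate the conclusion form a relatively open subset of a real analytic set, and hence a countable union of analytic manifolds. Suppose that their projection to $x$ has positive measure. By Sard's theorem, the projection is a submersion somewhere on one of these manifolds. So there is an analytic map $x\mapsto x'(x)$, on a connected open set, all of whose pairs violate the conclusion.

Regard the squared edge lengths $\ell,\ell'$ and the weights $w,w'$ as functions on this set. Let $r'$ be the dimension of the $\mathbb Q$-span of $\ell'$ modulo constants. Define
$$\mathcal M=\{\mu\in\mathbb Q^E:\ \mu\cdot\ell\in\operatorname{span}_{\mathbb Q}(\ell')+\mathbb R\},\qquad H=\mathcal M^\perp\subseteq\mathbb R^E.$$
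The $\mathbb Q$-span of $(\ell,\ell')$ modulo constants has dimension $r'+\dim H$, and $\ell$ has Jacobian rank $\Delta_F$. Lemma 1, applied to $-(\ell,\ell')/\varepsilon$, gives
$$\operatorname{td}(\ell,\ell',w,w')\ge r'+\dim H+\Delta_F. \tag{6}$$

We bound the lengths and the weights separately. The vector $\ell'$ lies in the variety $\mathcal V'$ of squared edge lengths of $G'$, which is irreducible of dimension at most $\Delta_F$. The field $\mathbb R(\ell')$ contains $\mu\cdot\ell$ for all $\mu\in\mathcal M$. By the Jacobian criterion, $\ell$ has transcendence degree $\tau(H)$ over these functions. Hence
$$\operatorname{td}(\ell,\ell')\le\Delta_F+\tau(H). \tag{7}$$

Next, $\operatorname{td}(w')\le r'$. The Taylor coefficients of $\Phi_G(w)$ lie in $\mathbb R(w')$, and the monomials $w^\mu$ with $\mu\in\mathcal M\cap\mathbb Z^E$ are algebraic over that field. Since the $w_e$ are algebraically independent, the Jacobian criterion shows that $w$ has transcendence degree $\kappa(H)$ over these coefficients and monomials. Hence
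$$\operatorname{td}(w,w')\le r'+\kappa(H). \tag{8}$$

Combining (6)–(8) gives $\dim H\le\tau(H)+\kappa(H)$. By Lemma 6, $H=0$. Thus $\ell=R\ell'+\beta$ for a rational matrix $R$ and a constant $\beta$. The rows of $R$ are independent, since the $\ell_e$ are independent modulo constants.

It follows that $\ell'$ has Jacobian rank $\Delta_F$, so its image is Zariski dense in $\mathcal V'$. This variety lies in no affine hyperplane, so $r'=|E'|$. Lemma 1, applied to $-\ell'/\varepsilon$, now shows that the $w'_e$ are algebraically independent. The equality of responses is a rational identity in roots of $w'$, and therefore holds for all positive $w'$. Lemma 4 supplies an isomorphism, which is a contradiction. □

We next state our main theorem.

**Theorem 1.** *For Lebesgue almost every $(a,x)$, the following hold whenever Assumption A does.*

*(i) If $b\ge F$, every candidate is congruent to $x$, after renumbering the nodes that are not ports.*

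*(ii) If $b>\binom{F+1}{2}$, every candidate equals $x$ after such a renumbering.*

**Remark 1.** The revealed weights alone leave each port on a full sphere and reveal no distance involving the other $M-b$ points. Theorem 1 holds for any lengths of the inter-client edges, so the thresholds $d_{min}$ and $d_{max}$ of [1] do not affect it. Some lower bound on $K$ is necessary: if $K\le F-2$, each point lies on at most $F-1$ edges and can generically be moved without changing any weight.

*Proof.* The weights of the joint graph are algebraically independent analytic functions of $(a,x)$. So the polynomial of Lemma 2 is nonzero almost everywhere, and all candidates then have the same response.

The pairs $(c,x)$ that are exceptional in Proposition 2 form a $\sigma$-compact set, which is null by Fubini's theorem. The map $(a,x)\mapsto(c,x)$ is a submersion almost everywhere, so the preimage of this set is null too. Proposition 2 and (T2) give (i).

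For (ii), write the renumbered candidate as $\iota x$, where $\iota$ is an isometry. Since it gives the same $c$,
$$\|\iota x_i-a_i\|^2=\|x_i-a_i\|^2\qquad(i\in B). \tag{9}$$
For $\iota\ne\mathrm{id}$, each equation is a nontrivial polynomial condition on its own pair $(a_i,x_i)$. Let $\iota$ range over the non-identity elements of an algebraic group of dimension $g$. The solutions $(\iota,(a_i,x_i)_{i\in B})$ then form a semialgebraic set of dimension at most $g+b(2F-1)$. If $b>g$, its projection lies in a proper algebraic subset of $\mathbb R^{2Fb}$. Take the full isometry group, for which $g=\binom{F+1}2$. □

We now turn to the integer domain $\mathcal X=\{0,\dots,s\}$ of [1, Theorem 1].

**Theorem 2.** *Fix $M$ and $F$, and let $\varepsilon>0$ be rational. Draw all $2M$ points independently and uniformly from $\mathcal X^F$. Outside an event of probability $O_{M,F}(1/s)$, the following hold whenever Assumption A holds and the differences $x_u-x_v$ generate $\mathbb Z^F$.*

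*(i) If $b\ge1$, every candidate in $\mathcal X^{M\times F}$ is congruent to $x$, after renumbering the nodes that are not ports.*

*(ii) If $b>F$, every such candidate equals $x$ after such a renumbering.*

**Remark 2.** The generation condition is mild. By the Ekedahl sieve [12], its probability tends to $\prod_{j=M-F}^{M-1}\zeta(j)^{-1}$ as $s\to\infty$. We do not use this fact.

*Proof.* A fixed nonzero polynomial in the data vanishes with probability $O(1/s)$, by the Schwartz–Zippel lemma. In particular, we may assume that $x$ is in general position.

By the Hermite–Lindemann theorem, $\theta$ is transcendental. The polynomial of Lemma 2 can therefore vanish only if two of its monomials give the same power of $\theta$. Each such coincidence is a nontrivial quadratic equation in the data. So we may assume that every candidate has the same response.

Fix $G$ and $G'$, and let $\ell^c$ be the squared lengths of the inter-client edges. Equality of responses is a finite system of integer polynomial equations in $(\theta^\ell,\theta^{\ell'},\theta^{\ell^c})$. Given an integer solution $(\ell,\ell',\ell^c)$, group the monomials in each equation by their power of $\theta$. By transcendence, the coefficients in every group sum to zero.

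The equalities of exponents within the groups define a rational subspace $\Lambda$ that contains the solution. All real points of $\Lambda$ also give equal responses. These subspaces belong to a finite list independent of $s$ and $\varepsilon$, so it suffices to treat one of them.

If $\Lambda$ does not project onto the whole $(\ell,\ell^c)$-space, the data satisfy a fixed nontrivial quadratic equation, and we discard this event. Otherwise, Lemma 4 shows that $\Lambda$ contains no vector $(h,0,0)$ with $h\ne0$. Hence $\ell=R\ell'+R'\ell^c$ on $\Lambda$, for rational matrices $R$ and $R'$. There are two cases.

*Case 1: $\Lambda$ projects onto the whole $(\ell',\ell^c)$-space.* Every $\ell$ occurs with $\ell^c=0$, so $R$ has independent rows. Lemma 4, applied with $\ell^c$ fixed, and (T2) give the conclusion of (i).

*Case 2: a nontrivial relation $\mu\cdot\ell'+\mu'\cdot\ell^c=0$ holds on $\Lambda$.* Here $\mu\ne0$, because $\ell^c$ is unrestricted on $\Lambda$. We count the data for which this case can occur.

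There are $O(s^{bF})$ choices of the vectors $a_i-x_i$, $i\in B$, and these fix $\ell^c$. The relation is then a nontrivial quadratic equation in $x'$, leaving $O(s^{(M-1)F-1})$ choices up to translation. Each choice determines $\ell$, and by (T2) determines $x$ up to congruence.

An isometry between integer datasets whose differences generate $\mathbb Z^F$ has an integral orthogonal linear part, which is a signed permutation. So each congruence class contributes $O(s^F)$ choices of $x$. The remaining points of $a$ have $O(s^{(M-b)F})$ choices. The total is $O(s^{2MF-1})$, so we may discard this case too. This proves (i).

For (ii), the isometry in (i) is again a signed permutation followed by a translation. These maps form a group of dimension $F$. The argument following (9), with $g=F$, and the Schwartz–Zippel lemma finish the proof. □

## 4. TIGHTNESS

We now show that Theorem 1 cannot be improved much. The candidates constructed here use their own mutual $K$-NN graphs, and Assumption A is not needed.

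**Theorem 3.** *Let $M>F$. Suppose that client 2 has labels in $L_0$ classes, and that $\nu$ pairs of ports are non-adjacent in $G$. For almost every $(a,x)$:*

*(i) If $b\le F-1$ and $\Delta_F-\Delta_{b+1}+\nu>L_0M$, there are infinitely many pairwise non-congruent candidates, for every $T$.*

*(ii) The same conclusion holds if $b\le F$ and $bLT<\Delta_F$.*

*(iii) If $b<\binom{F+1}2$, there are infinitely many candidates, for every $T$.*

**Remark 3.** Let $L_0=0$. Part (i) applies whenever $b\le F-2$, and also when $b=F-1$ and two ports are non-adjacent. So, under Assumption A and with ports that do not form a clique, the distances are determined *if and only if* $b\ge F$. By (ii), $F$ edges require at least $(M-\frac{F+1}2)/L$ rounds. Hence $T=4M$ has the optimal order for fixed $L$.

*Proof.* Fix $a$, the labels and the graphs. The view is an analytic function $V(x)$. Near almost every $x$, the $K$-NN graph is constant and $V$ has constant rank. The fiber of $V$ is then locally a manifold of dimension $FM-\operatorname{rank}V$.

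Let $\sigma(x)$ list $c$ and all pairwise squared distances in $x$. The view is a smooth function of $\sigma$, so $\operatorname{rank}V\le\Delta_F+b$. This is less than $FM$ in case (iii), which proves that case.

If $b\le F$, translations of a generic $x$ change $c$ in all $b$ directions, so $\operatorname{rank}\sigma=\Delta_F+b$. Whenever $\operatorname{rank}V<\Delta_F+b$, the map $\sigma$ is therefore non-constant on the local fiber of $V$. Since $c$ is constant there, the distances take infinitely many values. This proves (ii), as $\operatorname{rank}V\le b+bLT$.

For (i), it remains to show that
$$\operatorname{rank}V\le b+\Delta_{b+1}-\nu+L_0M. \tag{10}$$
Let subscripts 1 and 2 denote the rows of the two clients, and put $U^{(t)}=D^{1/2}A_2^{(t)}$. By (1),
$$U^{(t+1)}=\alpha SU^{(t)}+\alpha D^{-1/2}\operatorname{diag}(c)A_1^{(t)}+(1-\alpha)D^{1/2}Y_2 .$$
The middle term is supported on the ports. Hence, for any orthogonal $O$ fixing $e_1,\dots,e_b$, the view is determined by $c$, $D_{BB}$, $J=O^\top SO$ and $O^\top D^{1/2}Y_2$. The last matrix has at most $L_0M$ nonzero entries.

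As in the block Lanczos method, choose the columns $o_j$ of $O$ successively so that $So_j\in\operatorname{span}(o_1,\dots,o_{j+b})$. Then $J_{jk}=0$ for $|j-k|>b$. Moreover, $J$ has trace zero, its first $b$ diagonal entries vanish, and so do its entries at the $\nu$ non-adjacent pairs of ports. Thus $J$ lies in a linear space of dimension
$$(b+1)M-\tbinom{b+1}2-1-b-\nu=\Delta_{b+1}-\nu .$$

Finally, $J$ and $c$ determine $D_{BB}$. The vector $\delta=O^\top D^{1/2}\mathbf 1$ has $\delta_i=\sqrt{D_i}$ at the ports and satisfies $(I-J)\delta=\sum_{i\in B}(c_i/\delta_i)e_i$. Since $I-J$ is positive semidefinite, any two solutions with positive port entries satisfy
$$0\le(\delta-\delta')^\top(I-J)(\delta-\delta')=-\sum_{i\in B}\frac{c_i(\delta_i-\delta_i')^2}{\delta_i\delta_i'},$$
so they agree at the ports. The possible views therefore lie in a semialgebraic set whose dimension is at most the right side of (10). □

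## 5. CONCLUSION

We have studied what exact label propagation messages add to the inter-client weights of [1]. On thick graphs, with enough rounds and a class labeled only by the curious client, $F$ edges reveal all distances in almost every real dataset, and $\binom{F+1}2+1$ edges reveal the dataset itself. For typical data over a large integer alphabet whose differences generate the lattice, one edge and $F+1$ edges suffice, respectively. A limit on the number of neighbors per point therefore cannot, by itself, extend the candidate-counting guarantee to the full protocol.
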